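# On the Matrix-Vector Complexity of Large-Scale Stein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of products with $A$, $B$ and their adjoints needed to solve a complex Stein equation $X-AXB^T=EF^T$ of order $n$ to high accuracy is determined up to absolute constants. The lower bounds hold for all adaptive, randomized algorithms in exact arithmetic. Let $E$ and $F$ have $p$ columns, let $\|A\|,\|B\|\le2$, and let the inverse Stein operator have norm at most $\kappa$, where $\kappa$ exceeds an absolute constant. For a relative residual $\varepsilon\le\kappa^{-4}$ and $n\ge p\kappa^3\log^3(1/\varepsilon)$, the worst-case number of products is $\Theta(p\kappa^3\log^2(1/\varepsilon))$. For sufficiently large $n$, this remains true when $A$ and $B$ are discrete-stable. For the stable discrete Lyapunov equation the number is only $\Theta(\min\{n,p\kappa\log(1/\varepsilon)\})$, so that either Smith's method or reading the whole matrix is optimal.

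**Key words.** Stein equation; Smith iteration; matrix-vector complexity; lower bound; multiple right-hand sides; nonnormal matrix.

## 1 Introduction

The Stein equation

$$X-AXB^T=EF^T, \tag{1}$$

with $n\times n$ coefficients $A,B$ and $n\times p$ factors $E,F$, arises in the control and reduction of discrete-time systems [16]. We call a matrix stable if its eigenvalues have modulus less than one. For stable $A$ and $B$, the solution is the limit of Smith's sums [18]

$$X_k=\sum_{j=0}^kA^jEF^T(B^T)^j. \tag{2}$$

The squared Smith method doubles the number of terms at each step. It converges quadratically, but it squares dense matrices. Sadkane [14], for $B=A$, and Benner, El Khoury and Sadkane [3], for $B\ne A$, replace the squarings by restarted block Arnoldi steps. The cost becomes linear in $n$, and the quadratic convergence is lost.

This leaves two questions. Is the loss due to the restarting scheme, or is it shared by all methods that only multiply the coefficients by vectors? And what is the cost of a well-conditioned equation when the powers of $A$ grow before they decay, a case excluded in [3]?

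The aim of the present paper is to answer both questions for complex data in exact arithmetic. Suppose that $\|A\|,\|B\|\le2$ and that the inverse of the operator in (1) has norm at most $\kappa$, with $\kappa$ above an absolute constant. For a relative residual $\varepsilon\le\kappa^{-4}$, the optimal worst-case number of products has the following order.

| Equation | Number of products | Dimension |
|---|---|---|
| stable Hermitian $A,B$ | $\min\{n,\ p\sqrt\kappa\,\log(1/\varepsilon)\}$ | $n\ge40$ |
| stable Lyapunov, $B^T=A^*$ | $\min\{n,\ p\kappa\log(1/\varepsilon)\}$ | $n\ge40$ |
| arbitrary $A,B$ | $p\kappa^3\log^2(1/\varepsilon)$ | $n\ge p\kappa^3\log^3(1/\varepsilon)$ |
| stable $A,B$ | $p\kappa^3\log^2(1/\varepsilon)$ | $n$ sufficiently large |

By the second row, a method cannot improve on the order of Smith's worst-case count unless it spends $\Omega(n)$ products. By the last two rows, the passage from one coefficient to two changes the complexity. The dependence on $\kappa$ becomes cubic, and even for fixed $\kappa$ no method converges linearly at a rate independent of $n$. The reason is that one equation (1) can contain about $p\kappa^2\log(1/\varepsilon)$ independent linear systems, each with condition number about $\kappa$, and the work on these systems cannot be shared.

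For a single linear system, the optimality of Krylov information goes back to Chou [7] and Nemirovsky [12]. Dereziński, Epperly and Meyer [9] prove the lower bound $\Omega(\kappa\log(1/\varepsilon))$ for randomized algorithms, using a reduction to block Krylov methods from [6]; see also [5]. We need a bound that grows in proportion to the number of right-hand sides, and we prove two. The first adapts the reduction idea of [6, 7, 12] so that every product is counted. The second uses the conditional law of the unexplored part of a random matrix, as in [4], and a determinant as a measure of progress, as in [15].

For matrix equations, convergence and singular value estimates are known under separation assumptions on spectra or numerical ranges [1, 2, 8, 17]. Our upper bound assumes only bounded norms and good conditioning. It combines Rosenblum's contour integral [13], Varah's comparison of separation and pseudospectra [19], and a minimal residual projection [11]. We know of no earlier matching bounds for (1).

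The plan is as follows. Section 2 defines the model and states the results, and Section 3 gives the upper bounds. Section 4 treats linear systems with many right-hand sides. Section 5 embeds such systems in a Stein equation. The lower bounds are completed in Section 6, and Section 7 concludes.

## 2 Matrix-vector algorithms

All matrices are complex. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. An isometry is a matrix with orthonormal columns. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

Put $C=EF^T$ and $\mathcal L(Y)=Y-AYB^T$. Norms of operators on matrices are induced by the Frobenius norm. We consider equations with

$$\|A\|\le2,\qquad\|B\|\le2,\qquad\|\mathcal L^{-1}\|\le\kappa. \tag{3}$$

A matrix $\widetilde X$ is an *$\varepsilon$-solution* if $\|C-\mathcal L(\widetilde X)\|_F\le\varepsilon\|C\|_F$.

An algorithm receives $E$, $F$ and the parameters. A *product* is one evaluation of $Av$, $A^*v$, $Bv$ or $B^*v$. The vectors $v$ and the output may be arbitrary measurable functions of the earlier answers and of internal randomness. Memory, other arithmetic and the rank of the output are unrestricted. The model includes block Krylov methods, with or without restarts, and ADI with iterative inner solves. It does not include sparse direct factorizations.

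The *complexity* of a class of equations is the least $Q$ for which some algorithm, using at most $Q$ products, returns an $\varepsilon$-solution with probability at least $1/2$ on every member of the class. Below, $\kappa_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $\kappa\ge\kappa_0$, $0<\varepsilon\le\kappa^{-4}$ and $p\ge1$.*

*(a) If $n\ge p\kappa^3\log^3(1/\varepsilon)$, the complexity of the class (3) is $\Theta\big(p\kappa^3\log^2(1/\varepsilon)\big)$.*

*(b) If $n$ is sufficiently large in terms of $p,\kappa,\varepsilon$, the same holds for the subclass in which $A$ is nilpotent and $B$ is diagonal with $\|B\|\le8/9$.*

Since $2n$ products reveal both coefficients, the dimension required in (a) is optimal up to one logarithm.

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $0<\varepsilon\le\kappa^{-4}$, $n\ge40$ and $1\le p\le n$. Consider the equations in (3) with stable coefficients.*

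*(a) The subclass with $B^T=A^*$ and $F^T=E^*$ has complexity $\Theta(\min\{n,\ p\kappa\log(1/\varepsilon)\})$.*

*(b) The subclass with Hermitian $A$ and $B$ has complexity $\Theta(\min\{n,\ p\sqrt\kappa\log(1/\varepsilon)\})$.*

When only the norms of the coefficients are prescribed, Smith's method is exactly optimal.

**Theorem 3.** *Let $\alpha,\beta>0$, $\alpha\beta<1$ and $k\ge0$. On the class $\|A\|\le\alpha$, $\|B\|\le\beta$, the sum (2) is an $(\alpha\beta)^{k+1}$-solution and uses $kp$ products with each coefficient. If $\varepsilon<(\alpha\beta)^{k+1}$ and $n$ is sufficiently large, no algorithm using at most $kp$ products with $A$ or $A^*$ returns an $\varepsilon$-solution with probability at least $1/2$ on every member of this class.*

Without truncation, and with cycle lengths that are powers of two, the restarted iteration of [3] produces the sums (2) at $p$ products per term and coefficient. Thus unlimited memory would not improve its worst-case rate on this class.

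## 3 Upper bounds

In this section $\kappa\ge1$ and $0<\varepsilon\le1/2$. All algorithms are deterministic.

### 3.1 Lyapunov and Hermitian equations

The residual of (2) is

$$C-\mathcal L(X_k)=A^{k+1}C(B^T)^{k+1}. \tag{4}$$

The following estimates use standard arguments.

**Proposition 1.** *Let (3) hold with stable $A$ and $B$. An $\varepsilon$-solution can be computed with $O(p\kappa\log(\kappa/\varepsilon))$ products if $B^T=A^*$, and with $O(p\sqrt\kappa\log(1/\varepsilon))$ products if $A$ and $B$ are Hermitian.*

*Proof.* Let $B^T=A^*$. For every eigenvalue $\lambda$ of $A$, the number $1-|\lambda|^2$ is an eigenvalue of $\mathcal L$, so $|\lambda|^2\le1-1/\kappa$. Hence, for $\theta=1-1/(2\kappa)$ and a unit vector $x$,

$$\sum_{j\ge0}\theta^{-j-1}A^jxx^*(A^*)^j=\Big(\mathcal L-\frac1{2\kappa}I\Big)^{-1}(xx^*).$$

The right-hand side has Frobenius norm at most $2\kappa$, and the terms on the left are positive semidefinite. Therefore $\|A^j\|^2\le2\kappa\theta^j$, and (4) gives the first bound.

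In the Hermitian case, $\mathcal L$ is self-adjoint with spectrum in $[1/\kappa,2]$. Chebyshev iteration gives an $\varepsilon$-solution $\phi(\mathcal L)C$ with $\deg\phi=O(\sqrt\kappa\log(1/\varepsilon))$. This is a linear combination of the matrices $(A^jE)(B^jF)^T$ with $j\le\deg\phi$. □

### 3.2 Arbitrary coefficients

For unit vectors $x,y$ and $\mu\in\mathbb C$ we have

$$\mathcal L(xy^T)=(I-\mu A)xy^T+Ax\big((\mu I-B)y\big)^T.$$

Thus (3) implies

$$\sigma_{\min}(I-\mu A)+2\sigma_{\min}(\mu I-B)\ge1/\kappa. \tag{5}$$

The shifted matrices $I-\mu A$ are therefore well conditioned near the pseudospectrum of $B$. We do not know where this set lies, so we use every shift on a grid.

Tile the plane by closed squares of side $1/(8\kappa)$. Let $\Gamma$ be the set of centers of the $O(\kappa^2)$ squares that meet the disk $|\mu|\le3$. For an integer $q\ge2$, Chebyshev approximation provides a polynomial $\phi$ of degree $O(\kappa q)$ such that

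$$|1-t\phi(t)|\le\tau:=2^{-q}\qquad\text{for }1/(4\kappa^2)\le t\le81.$$

**Algorithm 1** Minimal residual projection on a grid of shifts

1. For $\gamma\in\Gamma$, put $M_\gamma=I-\gamma A$ and $\widetilde R_\gamma=\phi(M_\gamma^*M_\gamma)M_\gamma^*$. Compute the blocks $(\widetilde R_\gamma A)^j\widetilde R_\gamma E$ for $0\le j<q$.
2. Compute an orthonormal basis $V_A$ of the span of all these columns.
3. Construct $V_B$ from $B$ and $F$ in the same way.
4. Return $V_AYV_B^T$, where $Y$ minimizes $\|C-V_AYV_B^T+(AV_A)Y(BV_B)^T\|_F$.

**Proposition 2.** *Under (3), Algorithm 1 with a suitable $q=O(\log(\kappa/\varepsilon))$ returns an $\varepsilon$-solution and uses $O(p\kappa^3\log^2(\kappa/\varepsilon))$ products.*

*Proof.* There are $O(p\kappa^2q)$ columns, each costing $O(\kappa q)$ products. It remains to estimate the residual.

Let $\mathcal G$ be the union of the squares that meet the set $\{\mu:\sigma_{\min}(\mu I-B)\le1/(8\kappa)\}$. This set lies in the interior of $\mathcal G$. The boundary $\partial\mathcal G$ has length $O(\kappa)$, and $\|(\mu I-B)^{-1}\|\le8\kappa$ on it.

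Let $\gamma$ be the center of one of these squares. Then $\gamma\in\Gamma$, $\|M_\gamma\|\le9$ and $\sigma_{\min}(\gamma I-B)\le1/(4\kappa)$. By (5), the matrix $R_\gamma=M_\gamma^{-1}$ has norm at most $2\kappa$, and so $\|\widetilde R_\gamma-R_\gamma\|\le2\kappa\tau$.

For $\mu$ in this square, the matrices $(\mu-\gamma)R_\gamma A$ and $(\mu-\gamma)\widetilde R_\gamma A$ have norm at most $1/2$ and differ by at most $\tau/2$. Their $j$th powers differ by at most $j2^{-j}\tau$. The Neumann series shows that $I-\mu A$ is invertible and

$$\Big\|(I-\mu A)^{-1}-\sum_{j<q}(\mu-\gamma)^j(\widetilde R_\gamma A)^j\widetilde R_\gamma\Big\|\le12\kappa\tau. \tag{6}$$

Substitution in (1) and Cauchy's theorem verify that

$$X=\frac1{2\pi i}\int_{\partial\mathcal G}(I-\mu A)^{-1}C(\mu I-B^T)^{-1}\,d\mu.$$

With (6) this gives $\|(I-V_AV_A^*)X\|_F=O(\kappa^3\tau)\|C\|_F$. The transposed equation gives the same bound for $(I-V_BV_B^*)X^T$. Hence some matrix $V_AYV_B^T$ lies within $O(\kappa^3\tau)\|C\|_F$ of $X$. Since $\|\mathcal L\|\le5$, it suffices to take $\tau$ below a small constant multiple of $\varepsilon/\kappa^3$. □

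**Remark 3.1.** If $A$ is normal, all the blocks $\phi(M_\mu^*M_\mu)M_\mu^*E$, $\mu\in\mathbb C$, have their columns in the span of the blocks $A^i(A^*)^jE$ with $i,j=O(\kappa q)$. Using these spaces in the proof shows that $O(p\kappa^2\log^2(\kappa/\varepsilon))$ products suffice for normal $A$ and $B$. The third power in Theorem 1 is thus an effect of nonnormality.

## 4 Linear systems with many right-hand sides

In this section we consider

$$(I-\rho U)Z=G,\qquad 0<\rho<1, \tag{7}$$

where $G$ is a known $N\times s$ isometry and $U$ is a random contraction. The algorithm is deterministic and uses products with $U$ and $U^*$. We call $\widetilde Z$ a $\delta$-solution if $\|G-(I-\rho U)\widetilde Z\|_F\le\delta\|G\|_F$.

We use a standard consequence of the invariance of Haar measure. Suppose that a Haar unitary matrix and its adjoint have been evaluated at adaptively chosen vectors, so that the matrix is known on a subspace. Conditionally on the answers, it is Haar distributed between the orthogonal complements of this subspace and of its image.

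### 4.1 A hidden Jordan block

The first estimate has the exact constant and uses a nilpotent matrix, but it requires a large dimension.

**Proposition 3.** *Let $s\ge1$, $Q\ge0$ and $0<\rho,\eta<1$. For all sufficiently large $N$, there are an isometry $G$ and a random nilpotent contraction $U$ with the following property. The output of any algorithm using at most $Q$ products satisfies, with probability at least $1-\eta$,*

$$\|G-(I-\rho U)\widetilde Z\|_F\ge(1-\eta)\,\rho^{Q/s+1}\,\|G\|_F.$$

*Proof.* Let $S$ be the cyclic shift, with $Se_i=e_{i+1}$ and $Se_N=e_1$, and let $J=S-e_1e_N^T$. Choose $L$ with $\rho^L\le\eta/2$, and put

$$w(z)=\Big(\frac{1-\rho^2}{1-\rho^{2L}}\Big)^{1/2}\sum_{j=0}^{L-1}\rho^jz^j,\qquad P_\rho(z)=\frac{1-\rho^2}{|1-\rho z|^2}.$$

On the unit circle, $|w|^2\ge(1-\eta/2)^2P_\rho$. Let the $i$th column of $G$ be $w(S)e_{i(L+2Q+4)}$. Let $W$ be Haar distributed among the unitary matrices with $WG=G$, and put $U=WJW^*$.

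*The explored space.* We reveal $W$ gradually, on a subspace $\mathcal V$ that initially equals $\operatorname{range}(G)$. Draw in advance independent complex Gaussian vectors $g_1,\dots,g_{Q+s}$ with covariance $I/N$.

When the algorithm submits $v$, we first reveal $W^*v$. If $v\notin W\mathcal V$, the normalized component of $W^*v$ orthogonal to $\mathcal V$ is uniform on the unit sphere of $\mathcal V^\perp$. We generate it by projecting and normalizing the next unused $g_i$. This adjoins $g_i$ to $\mathcal V$. We then adjoin $JW^*v$ or $J^*W^*v$ to $\mathcal V$ and reveal its image under $W$, which answers the query.

At the end we reveal the columns of $W^*\widetilde Z$ in the same way. They therefore lie in a space built from $\operatorname{range}(G)$ by adjoining some of the $g_i$ and, at most $Q$ times, the image under $J$ or $J^*$ of a vector already present.

*Symbols.* Put $H=(g_1,\dots,g_{Q+s},e_N)$, and consider the columns of $S^jG$ and $S^jH$ for $|j|\le Q+1$. Every random inner product among them has variance $1/N$. As $N\to\infty$, their Gram matrix therefore converges in probability to $\operatorname{diag}(M,I)$. Here $M$, the Gram matrix of the columns of the $S^jG$, is positive definite and independent of $N$.

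Consequently, for large $N$ and with probability at least $1-\eta$, these columns are linearly independent and every combination of them satisfies

$$\Big\|\sum_jS^j(G\alpha_j+H\beta_j)\Big\|^2\ge(1-\eta/2)^2\int\|\alpha\|^2|w|^2\ge(1-\eta)^2\int\|\alpha\|^2P_\rho. \tag{8}$$

Here $\alpha(z)=\sum_j\alpha_jz^j$, and integrals are normalized means over the unit circle. We work on this event and call $\alpha$ the symbol of the combination.

The columns of $G$ have the constant symbols $e_1,\dots,e_s$, and the $g_i$ have symbol zero. We have $Jx=Sx-x_NSe_N$ and $J^*x=S^{-1}x-x_1e_N$. Thus $J$ multiplies a symbol by $z$, and $J^*$ multiplies it by $z^{-1}$. After at most $Q+1$ such operations, all exponents remain in the permitted range. If $\widehat Z(z)$ is the matrix of symbols of $W^*\widetilde Z$, the residual multiplied by $W^*$ has the symbol

$$R(z)=I_s-(1-\rho z)\widehat Z(z),\qquad R(1/\rho)=I_s.$$

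*The determinant.* For a space $\mathcal P$ of symbols, let $\deg\mathcal P$ be the largest exponent occurring in the determinant of any $s$ elements of $\mathcal P$. Initially it is zero. Adjoining $z^{\pm1}\alpha$ with $\alpha\in\mathcal P$ increases it by at most one. Indeed, after multilinear expansion the new vector occurs at most once in each nonzero determinant, and the factor $z^{\pm1}$ can be taken out.

The columns of $R$ are reached after at most $Q+s$ such steps. Hence $f(\zeta)=\zeta^{Q+s}\det R(1/\zeta)$ is a polynomial, and $f(\rho)=\rho^{Q+s}$. Subharmonicity of $\log|f|$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$(Q+s)\log\rho\le\int P_\rho\log|\det R|\le\frac s2\log\Big(\frac1s\int\|R\|_F^2P_\rho\Big).$$

Together with (8) and $\|G\|_F^2=s$, this proves the proposition. □

### 4.2 A random unitary matrix

The second estimate loses a constant, but it remains valid until the number of products is proportional to $N$.

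**Proposition 4.** *Let $1/2\le\rho<1$, $s\le N/16$ and $0<\delta\le1$. Let $G$ be any $N\times s$ isometry and let $U$ be Haar unitary. If an algorithm using at most $Q$ products returns a $\delta$-solution with probability at least $1/2$, then*

$$Q+s\ge\min\Big\{\frac N8,\ \frac{s}{5(1-\rho)}\Big(\log\frac{1-\rho}\delta-\frac12\Big)\Big\}.$$

*Proof.* Assume that $t_*=Q+s<N/8$. Let the algorithm also multiply its output by $U$. By orthogonalizing queries and adding further ones, we may assume that it makes exactly $t_*$ products, each revealing a new dimension.

After $t$ products, $U$ is known on a space $\mathcal D$ of dimension $t$, with image $\mathcal R$. The next product gives unit vectors $d\in\mathcal D^\perp$ and $r\in\mathcal R^\perp$ with $Ud=r$. The algorithm chooses one of them, and the other is conditionally uniform on its sphere.

*An oblique projector.* Let $P$ be the orthogonal projector onto $\mathcal D$, and put $T=PU|_{\mathcal D}$. Every vector $y$ has a unique decomposition

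$$y=(I-\rho U)x+\pi_ty,\qquad x=(I-\rho T)^{-1}Py\in\mathcal D,\qquad\pi_ty\in\mathcal D^\perp.$$

The projector $\pi_t$ is determined by the answers. From $\|x\|^2+\|\pi_ty\|^2=\|y+\rho Ux\|^2$ we obtain

$$\|\pi_t\|^2\le\frac1{1-\rho^2},\qquad\|y\|^2-\|\pi_ty\|^2=(1-\rho^2)\|x\|^2\quad\text{for }y\in\mathcal R^\perp. \tag{9}$$

In particular, $\pi_t$ is a contraction on $\mathcal R^\perp$. Let $\Delta_t$ be the sum of $1-\|\pi_ty\|^2$ over an orthonormal basis of $\mathcal R^\perp$. The compression to $\mathcal D$ of the orthogonal projector onto $\mathcal R^\perp$ is $I-TT^*\preceq I-\rho^2TT^*$. Hence

$$\frac{\Delta_t}{1-\rho^2}\le\operatorname{tr}\big[(I-\rho T)^{-1}(I-\rho^2TT^*)(I-\rho T)^{-*}\big]=2\operatorname{Re}\operatorname{tr}(I-\rho T)^{-1}-t.$$

Conditionally on the answers, $U$ has the same law as $UP+\zeta U(I-P)$ for every $|\zeta|=1$. By the mean value property in $\zeta$, the conditional expectation of $\operatorname{tr}(I-\rho U)^{-1}$ is

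$$\operatorname{tr}(I-\rho UP)^{-1}=\operatorname{tr}(I-\rho T)^{-1}+N-t.$$

The case $t=0$ shows that the unconditional expectation is $N$. Therefore

$$\mathbb E\Delta_t\le(1-\rho^2)t. \tag{10}$$

*The effect of one product.* Put $\Psi_t=\log\det\big((\pi_tG)^*\pi_tG\big)$, so that $\Psi_0=0$. By (9), $\Psi_t$ is bounded above. The estimate below shows inductively that it is integrable, so $\mathcal F=\operatorname{range}(\pi_tG)$ has dimension $s$ almost surely. We have $\pi_{t+1}=\pi_{t+1}\pi_t$ and

$$\pi_{t+1}f=f-\frac{d^*f}{1-\rho\,d^*\pi_tr}\,(d-\rho\pi_tr)\qquad\text{for }f\in\mathcal D^\perp.$$

Choose an orthonormal basis $f_1,\dots,f_s$ of $\mathcal F$ with $f_2,\dots,f_s\perp d$. Write $f_1=ad+g$ with $g\perp d$. Since $\pi_{t+1}$ fixes $f_2,\dots,f_s$, the ratio of successive determinants is the squared distance of $\pi_{t+1}f_1$ from their span. Moreover,

$$(1-\rho\,d^*\pi_tr)\,\pi_{t+1}f_1=(1-\rho\,d^*\pi_tr)\,g+a\rho(I-dd^*)\pi_tr.$$

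Let $P'$ be the orthogonal projector onto $(\mathcal F+\mathbb Cd)^\perp$. Taking the components along $g$ and in the range of $P'$ gives

$$e^{\Psi_{t+1}-\Psi_t}=\frac{\big|\|g\|+\xi(r)\big|^2+|a|^2\rho^2\|P'\pi_tr\|^2}{|1-\rho\,d^*\pi_tr|^2},$$

where $\xi$ is linear in $r$, and $\xi=0$ if $g=0$.

For either kind of product, replacing $r$ by $\zeta r$ with $|\zeta|=1$ preserves the conditional law of the pair $(d,r)$ up to a common phase. We average over $\zeta$. The logarithm of the denominator has mean zero. In the numerator the second term is constant, and $\log(|\|g\|+\zeta\xi|^2+\text{const})$ is subharmonic in $\zeta$. Thus

$$\mathbb E(\Psi_{t+1}-\Psi_t)\ge\mathbb E\log\big(1-|a|^2+|a|^2\rho^2\|P'\pi_tr\|^2\big). \tag{11}$$

To estimate this, let $u$ be a uniform unit vector and let $M$ be a contraction with at least $\nu\ge2$ singular values equal to one. Then

$$\mathbb E\log\|Mu\|^2\ge-\frac{\operatorname{tr}(I-M^*M)}{\nu-1}. \tag{12}$$

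Indeed, write $u$ as a normalized standard complex Gaussian vector $(\chi_i)$ in the basis of right singular vectors. The inequality $-\log x\le(1-x)/x$ gives

$$-\log\|Mu\|^2\le\frac{\sum_i(1-\sigma_i^2)|\chi_i|^2}{\sum_{\sigma_i=1}|\chi_i|^2}.$$

The numerator and denominator are independent, and the reciprocal of the denominator has mean at most $1/(\nu-1)$.

For a product with $U$, the vector $r$ is uniform. The argument of the logarithm in (11) is at least $\rho^2\|Mr\|^2$, where $M=P'\pi_t|_{\mathcal R^\perp}$. This contraction fixes $(\mathcal D+\mathcal R+\mathcal F+\mathbb Cd)^\perp$, so we may take $\nu-1\ge N/2$. Also $\operatorname{tr}(I-M^*M)\le\Delta_t+s+1$.

For a product with $U^*$, the vector $d$ is uniform. The argument is at least $1-|a|^2=\|Md\|^2$, where $M$ projects $\mathcal D^\perp$ orthogonally onto $\mathcal D^\perp\cap\mathcal F^\perp$. Again $\nu-1\ge N/2$, and now the trace is $s$.

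Combining the two cases with (10) and (12) gives

$$\mathbb E(\Psi_{t+1}-\Psi_t)\ge2\log\rho-\frac2N\big((1-\rho^2)t+2s\big)\ge-5(1-\rho)-\frac{4s}N.$$

Hence $\mathbb E\Psi_{t_*}\ge-5(1-\rho)t_*-s/2$.

*The final value.* By (9), we always have $\Psi_{t_*}\le s\log(1/(1-\rho))$. At the end the columns of $\widetilde Z$ lie in $\mathcal D$, so $\pi_{t_*}G$ is the image of the residual under $\pi_{t_*}$. On success, (9) and the arithmetic-geometric mean inequality give $\Psi_{t_*}\le s\log(\delta^2/(1-\rho))$. Thus $\mathbb E\Psi_{t_*}\le s\log(\delta/(1-\rho))$. Comparing the two estimates completes the proof. □

## 5 Embedding linear systems in a Stein equation

We now construct an equation with $p$ columns that contains (7) with $s=\Theta(p\kappa^2\log(1/\varepsilon))$. One block of $A$ spreads the $p$ columns into $s$ independent ones. A second block applies essentially the same inverse $(I-\rho U)^{-1}$ to all of them.

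Let $\kappa\ge\kappa_0$ and $\varepsilon\le\kappa^{-4}$, and set

$$k=\Big\lfloor\frac\kappa{700}\Big\rfloor,\qquad q=\Big\lfloor\frac18\log_2\frac1\varepsilon\Big\rfloor,\qquad\ell=\Big\lceil\log_2\frac\kappa\varepsilon\Big\rceil,$$

$$\rho=1-\frac1k,\qquad h=\frac1{100k},\qquad m=k^2q,\qquad s=mp.$$

For large $\kappa_0$ we have $k\ge2$ and $q\ge3$.

### 5.1 A Cauchy matrix

Consider the $k^2$ centers $z_a=5/4+8h(a_1+ia_2)$ with integers $0\le a_1,a_2<k$. Let $x_1,\dots,x_m$ be the poles and $y_1,\dots,y_m$ the zeros of

$$r(z)=\prod_a\frac{(z-z_a)^q-h^q}{(z-z_a)^q-(2h)^q}.$$

All these points lie in the disk $|z-5/4|\le1/8$, and $|x_i-y_j|\ge h$. Define the $m\times m$ matrix $K$ by $K_{ij}=1/(y_j-x_i)$.

**Proposition 5.** *We have $\|K^{-1}\|\le2^q/q$.*

*Proof.* The function $r(z)/\big((z-y_j)r'(y_j)\big)$ equals one at $y_j$ and vanishes at infinity and at the other zeros of $r$. Its partial fraction expansion gives the classical formula

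$$(K^{-1})_{ji}=\frac{\operatorname{Res}_{x_i}r}{(x_i-y_j)\,r'(y_j)}.$$

Let $|z-z_a|\le2h$. There are at most $8t$ indices $a'$ with $\|a'-a\|_\infty=t$, and for these $|z-z_{a'}|\ge6ht$. The logarithm of the modulus of the corresponding factor of $r$ is at most $1.2\,(3t)^{-3}$ in absolute value. Since

$$\sum_{t\ge1}8t\cdot1.2\,(3t)^{-3}<\log2,$$

the product of the factors with $a'\ne a$ has modulus between $1/2$ and $2$. Evaluating the remaining factor yields

$$|\operatorname{Res}_{x_i}r|\le\frac{4h}q,\qquad\frac1{|r'(y_j)|}\le\frac{2^{q+1}h}q.$$

Every row and column sum of the matrix $(1/|x_i-y_j|)$ is at most

$$\frac qh+\sum_{t=1}^{k-1}\frac{8tq}{5ht}\le\frac{2qk}h.$$

Hence $\|K^{-1}\|\le2^{q+4}hk/q\le2^q/q$. □

### 5.2 Construction of the equation

Let $\omega_1,\dots,\omega_\ell$ be the $\ell$th roots of unity, and let $\mathbf 1$ denote a vector of ones. Put

$$D_0=\operatorname{diag}\Big(\frac{5+\omega_i}4\Big),\qquad b=\frac{\mathbf 1}{\sqrt\ell},\qquad c^*=-\frac\rho{4\sqrt\ell}(\omega_1,\dots,\omega_\ell).$$

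Then $\|b\|=1$, $\|c\|\le1/4$ and

$$\Phi(z):=c^*(zI-D_0)^{-1}b=\frac\rho{1-(4z-5)^\ell}.$$

This function is almost constant on the disk containing the $y_j$. More precisely, $\Phi_j=\Phi(y_j)$ satisfies

$$|\Phi_j-\rho|\le2^{1-\ell}\le\frac{2\varepsilon}\kappa\le\frac1{4k}. \tag{13}$$

Let $D_1=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_j)$. Given a contraction $U$ and an isometry $G$ as in (7), define

$$A=\begin{pmatrix}D_1\otimes I_p&0\\h\,b\otimes G&D_0\otimes I_N+bc^*\otimes U\end{pmatrix},\qquad B=Y^{-1}\otimes I_p, \tag{14}$$

$$E=\begin{pmatrix}\mathbf 1\otimes I_p\\0\end{pmatrix},\qquad F=Y^{-1}\mathbf 1\otimes I_p.$$

A product with $A$ or $A^*$ can be evaluated with one product with $U$ or $U^*$. The matrices $B$, $E$ and $F$ do not depend on $U$.

The orders of $A$ and $B$ are $s+\ell N$ and $s$. To reach any common order $n\ge s+\ell N$, we pad all four matrices with zeros. The Stein operator is the identity on the new blocks, and the leading block of an $\varepsilon$-solution is an $\varepsilon$-solution of the original equation. We may therefore ignore the padding.

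**Proposition 6.** *The coefficients (14) satisfy (3), and $\|B\|\le8/9$.*

*Proof.* We have $9/8\le|y_j|\le11/8$. The only properties of $D_0$ and $D_1$ that we use are

$$\|D_i\|\le\frac85,\qquad\|(y_jI-D_0)^{-1}\|\le16,\qquad\|(y_jI-D_1)^{-1}\|\le\frac2h,\qquad|\Phi_j|\le1-\frac1{2k}. \tag{15}$$

They give $\|A\|\le8/5+1/4+h\le2$. Let $A_2$ be the lower right block of $A$, and put $R_0=(y_jI-D_0)^{-1}$. Direct multiplication verifies

$$(y_jI-A_2)^{-1}=R_0\otimes I+R_0bc^*R_0\otimes U(I-\Phi_jU)^{-1}.$$

Its norm is at most $16+128k\le144k$. The block triangular form of $A$ now gives

$$\|(y_jI-A)^{-1}\|\le200k+144k\cdot h\cdot\frac2h=488k.$$

Since $B$ is diagonal, $\|\mathcal L^{-1}\|=\max_j|y_j|\,\|(y_jI-A)^{-1}\|\le671k\le\kappa$. □

The next proposition recovers the solution of (7). It allows the tolerance $2\varepsilon$ for use in Section 5.3.

**Proposition 7.** *From a $2\varepsilon$-solution of the Stein equation with data (14), an $\varepsilon^{3/8}$-solution of (7) can be computed without any product.*

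*Proof.* Split $\widetilde X$ into $m$ blocks $\widetilde X_j$ of $p$ columns. Since $\|C\|_F\le\frac89m\sqrt p$, the residual condition gives

$$(y_jI-A)\widetilde X_j=E+R_j,\qquad\|(R_1,\dots,R_m)\|_F\le\tfrac52\varepsilon m\sqrt p.$$

By Proposition 6, also $\|\widetilde X\|_F\le2\kappa m\sqrt p$. Put $L=(0,\ c^*\otimes I_N)$ and

$$L_j=\Big(h\Phi_jG\big((y_jI-D_1)^{-1}\otimes I_p\big),\ \ c^*(y_jI-D_0)^{-1}\otimes I_N\Big).$$

The two blocks of $L_j$ have norms at most $1$ and $2$, so $\|L_j\|\le\sqrt5$. Multiplication shows that $L_j(y_jI-A)=(I-\Phi_jU)L$. Therefore

$$(I-\Phi_jU)L\widetilde X_j=h\Phi_jG(Ke_j\otimes I_p)+L_jR_j.$$

We replace $\Phi_j$ by $\rho$ on both sides. By (13) and $h\|K\|_F\le m$, the total change in Frobenius norm is at most

$$\frac{2\varepsilon}\kappa\Big(\frac14\|\widetilde X\|_F+m\sqrt p\Big)\le2\varepsilon m\sqrt p.$$

Hence

$$\big\|(I-\rho U)L\widetilde X-h\rho\,G(K\otimes I_p)\big\|_F\le8\varepsilon m\sqrt p.$$

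Set $\widetilde Z=(h\rho)^{-1}L\widetilde X(K^{-1}\otimes I_p)$. By Proposition 5 and $\|G\|_F=\sqrt{mp}$, its relative residual in (7) is at most

$$200k\cdot8\varepsilon\sqrt m\cdot\frac{2^q}q\le\kappa^22^q\varepsilon\le\varepsilon^{3/8}.\qquad\square$$

### 5.3 Stable coefficients

The matrix $A$ in (14) is not stable. We replace its diagonal parts by nilpotent matrices that have the same numbers as approximate eigenvalues. The next proposition is an elementary form of a phenomenon known from the study of limits of nilpotent operators [10].

**Proposition 8.** *Let $\mathcal O\subset\mathbb C$ be a bounded connected open set containing zero and the eigenvalues of a diagonal matrix $D$. For every $\eta>0$, there are a nilpotent matrix $T$ and an isometry $P$ such that $\|P^*T-DP^*\|\le\eta$, and $\|f(T)\|\le\sup_{\mathcal O}|f|$ for all $f$ holomorphic on $\mathcal O$.*

*Proof.* By taking direct sums, it suffices to treat a scalar $D=\lambda$. Let $\varphi$ be a holomorphic universal covering map from the unit disk onto $\mathcal O$, normalized by $\varphi(0)=0$. Choose $w$ with $\varphi(w)=\lambda$.

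Put $T=\varphi(J_\nu)$, where $J_\nu$ is the lower shift of order $\nu$. This matrix is nilpotent. The matrix $f(T)=(f\circ\varphi)(J_\nu)$ is a finite section of multiplication by $f\circ\varphi$ on the Hardy space $H^2$, which proves the norm bound.

The square-summable row $(1,w,w^2,\dots)$ is a left eigenvector, with eigenvalue $\lambda$, of the bounded infinite Toeplitz matrix of $\varphi$. Let $P^*$ be its normalized truncation to length $\nu$. Then $\|P^*T-\lambda P^*\|\to0$ as $\nu\to\infty$. □

Let $\mathcal O_0$ be the disk $|z|<8/5$ with the disk $|z-5/4|\le3/16$ removed. Let $\mathcal O_1$ be the same disk with all the disks $|z-z_a|\le3h/2$ removed. Proposition 8, applied to $(\mathcal O_i,D_i)$ with $\eta=\varepsilon/(2\kappa)$, gives matrices $T_i$ and $P_i$ for $i=0,1$. They do not depend on $U$, $G$ or $N$. Define

$$A'=\begin{pmatrix}T_1\otimes I_p&0\\h\,(P_0b\otimes G)(P_1^*\otimes I_p)&T_0\otimes I_N+P_0bc^*P_0^*\otimes U\end{pmatrix},$$

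and put $E'=PE$, where $P=\operatorname{diag}(P_1\otimes I_p,\ P_0\otimes I_N)$. A product with $A'$ or its adjoint again costs one product with $U$ or $U^*$.

**Proposition 9.** *The pair $(A',B)$ satisfies (3). If $U$ is nilpotent, so is $A'$. If $\widetilde X$ is an $\varepsilon$-solution for $(A',B,E',F)$, then $P^*\widetilde X$ is a $2\varepsilon$-solution for (14).*

*Proof.* Each $y_j$ has distance at least $1/16$ from $\mathcal O_0$ and at least $h/2$ from $\mathcal O_1$. Thus $T_0$ and $T_1$ satisfy the norm bounds in (15). Put $\Phi'_j=c^*P_0^*(y_jI-T_0)^{-1}P_0b$. Then

$$\Phi'_j-\Phi_j=c^*(y_jI-D_0)^{-1}(P_0^*T_0-D_0P_0^*)(y_jI-T_0)^{-1}P_0b.$$

This has modulus at most $32\eta\le1/(4k)$. By (13), $|\Phi'_j|\le1-1/(2k)$. The proof of Proposition 6 now applies, with $b,c$ replaced by $P_0b,P_0c$.

If $U$ is nilpotent, it is strictly triangular in some basis. The lower right block of $A'$ is then similar to a block triangular matrix with diagonal blocks $T_0$. Hence $A'$ is nilpotent.

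Finally, $\|P^*A'-AP^*\|\le\eta$ and $\|\widetilde X\|_F\le2\kappa\|C\|_F$. The residual of $P^*\widetilde X$ therefore has norm at most $(\varepsilon+2\kappa\eta)\|C\|_F=2\varepsilon\|C\|_F$. □

## 6 Proofs of the main results

The upper bounds follow from Propositions 1 and 2, from (4), and from the possibility of reading $A$ and $B$ with $2n$ products.

For the lower bounds, we run the given algorithm on a random equation. By averaging, its internal randomness can be fixed so that it still succeeds with probability at least $1/2$. The results of Section 4 then apply. We write $\Lambda=\log(1/\varepsilon)$.

*Proof of Theorem 1.* For (a), use (14) with $N=\lfloor(n-s)/\ell\rfloor$ and a Haar unitary $U$. We have

$$s=\Theta(p\kappa^2\Lambda),\qquad\ell=O(\Lambda),\qquad N=\Omega(p\kappa^3\Lambda^2).$$

In particular, $s\le N/16$ when $\kappa_0$ is large. By Propositions 6 and 7, an algorithm for (3) with $Q$ products yields an algorithm for (7) with at most $Q$ products and $\delta=\varepsilon^{3/8}$. Since $k\le\varepsilon^{-1/4}$, Proposition 4 gives

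$$Q+s\ge\min\Big\{\frac N8,\ \frac{sk}5\Big(\frac\Lambda8-\frac12\Big)\Big\}.$$

Therefore $Q=\Omega(p\kappa^3\Lambda^2)$.

For (b), suppose that $Q=\lfloor sk\Lambda/10\rfloor$ products suffice. Take $U$ and $G$ from Proposition 3 with $\eta=1/4$, and use the equation of Section 5.3, padded to order $n$. By Proposition 9 it belongs to the stated subclass. Propositions 9, 7 and 3 give

$$\varepsilon^{3/8}\ge\tfrac34\rho^{Q/s+1}.$$

Since $\log(1/\rho)\le2/k$ and $\rho\ge1/2$, the right-hand side is at least $\frac38\varepsilon^{1/5}$. This is impossible when $\kappa_0$ is large. □

*Proof of Theorem 2.* Put $s=\min\{p,\lfloor n/40\rfloor\}$ and let $U$ be Haar unitary. If $s<p$, we append zero columns to the factors below.

For (a), take $N=n-s$, $\rho=1-1/\kappa$ and

$$A=\sqrt\rho\begin{pmatrix}U&0\\0&I_s\end{pmatrix},\qquad E=\begin{pmatrix}G\\I_s\end{pmatrix}.$$

Then $A$ is stable and (3) holds. The upper right block of the Lyapunov equation is (7), and $\|EE^*\|_F=2\|G\|_F$. Proposition 4 with $\delta=2\varepsilon$ gives

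$$Q=\Omega(\min\{n,s\kappa\Lambda\})=\Omega(\min\{n,p\kappa\Lambda\}).$$

For (b), take $N=n$, $\rho=1-2/\sqrt\kappa$ and $\sigma=2\rho/(1+\rho^2)$. Put

$$A=\frac{\sqrt\sigma}2(U+U^*),\qquad B=\sqrt\sigma\,I,\qquad E=G,\qquad F=\begin{pmatrix}I_s\\0\end{pmatrix}.$$

Both coefficients are Hermitian and stable, and (3) holds because $1-\sigma\ge2/\kappa$. Moreover,

$$\mathcal L(X)=\frac{(I-\rho U)(I-\rho U^*)}{1+\rho^2}\,X.$$

Applying $(I-\rho U^*)/(1+\rho^2)$ to the first $s$ columns of an $\varepsilon$-solution gives an $\varepsilon$-solution of (7). At most $2Q+s$ products with $U$ and $U^*$ are used in total. Proposition 4 gives $Q=\Omega(\min\{n,p\sqrt\kappa\Lambda\})$. □

*Proof of Theorem 3.* Put $\rho=\alpha\beta$, and choose $0<\eta<1/2$ with $(1-\eta)\rho^{k+1}>\varepsilon$. Take $U$ and $G$ from Proposition 3 with $s=p$, $Q=kp$ and $N=n$. Let $A=\alpha U$, $B=\beta I$, $E=G$ and $F=(I_p,0)^T$. The first $p$ columns of (1) form the system (7). The probability of success is therefore at most $\eta$. □

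## 7 Conclusions

We have determined the worst-case number of matrix-vector products for Stein equations with bounded coefficients, large $\kappa$ and $\varepsilon\le\kappa^{-4}$, in the dimensions stated in Section 2. For stable Lyapunov equations, the loss of quadratic convergence seen in Krylov versions of the squared Smith method is unavoidable without $\Omega(n)$ products. With two independent coefficients the problem is strictly harder, even if both are stable. The best residual that $Q$ products can guarantee in all dimensions decays like $\exp\big(-\Theta(\sqrt{Q/(p\kappa^3)})\big)$ as $Q$ grows.

Three points are not settled here. We have not determined the complexity for $\varepsilon>\kappa^{-4}$, nor the smallest dimension in which the stable examples exist. Algorithm 1 is optimal in its number of products, but its behavior under rounding has not been analyzed.
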